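\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xs}{x_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Quadratic minimization: local instance optimality of the Heavy-ball method
with Polyak step-sizes against all randomized algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strongly convex quadratic, the Heavy-ball method with Polyak step-sizes of Goujaud, Taylor and Dieuleveut gets at least as close to the solution as any method that stays in the span of its gradients. We remove the span restriction, at the price of a small perturbation of the instance. Fix $\eps,\delta>0$, any such problem, and a number $T$ of iterations. We append $O_{\eps,\delta}(T\log T)$ variables and apply a random rotation. The new variables have curvature in the original range, and they increase the squared error of every polynomial method of degree $T$ by a factor at most $1+\eps$. On the resulting problem, any adaptive randomized algorithm with $T$ first-order queries has, with probability $1-\delta$, a squared error at least $1-\eps$ times that of the $T$-th Heavy-ball iterate. Nothing is lost in the number of iterations.

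The result extends to every polynomial performance metric, and thus to conjugate gradient and MinRes. It implies that the Chebyshev method is worst-case optimal among randomized algorithms, up to a factor $1-\eps$ in the error, already in dimension $O_{\eps,\delta}(T\log T)$. For function values, we also show that $\Omega(T)$ appended variables are necessary.
\end{abstract}

\section{Introduction}

We study first-order methods for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x)\triangleq\tfrac12\langle x-\xs,\,H(x-\xs)\rangle+f_\star\Big\},
\qquad \Sp H\subset[\mu,L],\quad \mu>0,
\end{equation}
where $H$ is symmetric and the optimal value $f_\star$ is known. Goujaud, Taylor and Dieuleveut~\cite{GTD} proposed the iteration
\begin{equation}\label{eq:hb}
x_{t+1}=x_t-(1+m_t)h_t\nabla f(x_t)+m_t(x_t-x_{t-1}),
\end{equation}
with $m_0=0$ and
\[
h_t=\frac{2(f(x_t)-f_\star)}{\|\nabla f(x_t)\|^2},\qquad
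m_t=\frac{-b_th_t}{1+b_th_t},\qquad
b_t=\frac{\langle\nabla f(x_t),\nabla f(x_{t-1})\rangle}{2(f(x_{t-1})-f_\star)} .
\]
They proved that this Heavy-ball method with Polyak step-sizes is \emph{instance-optimal}: on each problem, $x_T$ is the point of $x_0+\mathrm{span}\{\nabla f(x_0),\dots,\nabla f(x_{T-1})\}$ closest to $\xs$.

This statement compares~\eqref{eq:hb} with span methods only. It leaves out block Krylov methods, deflation and randomized preconditioning, which all probe the function in random directions. The omission matters: on some instances, random probes beat the best span method by an arbitrarily large factor in function value (Proposition~\ref{prop:sharp}). Lower bounds that cover randomized algorithms are available, but they concern worst cases, and those with the right rate need a dimension at least quadratic in $T$ (see Section~\ref{sec:related}).

We show that any advantage of randomization over~\eqref{eq:hb} disappears after a small perturbation of the instance, and that this perturbation needs only a nearly linear number of variables. From now on $x_0=0$ and $f_\star=0$. A \emph{$(T,\eps)$-extension of $f$ by $k$ variables} is a function $\tilde f$ on $\R^{d+k}$ which, in some orthonormal coordinates, reads
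\[
\tilde f(x,y)=f(x)+\tfrac12\langle y-y_\star,\,K(y-y_\star)\rangle,
\]
where $K$ is symmetric, $\Sp K\subset[\mu,L]$, and
\begin{equation}\label{eq:negligible}
\|P(K)y_\star\|^2\le\eps\,\|P(H)\xs\|^2\qquad\text{for all polynomials $P$ of degree at most $T$.}
\end{equation}
We write $\tilde x_\star$ for its minimizer. By~\eqref{eq:negligible}, the squared errors of the first $T$ iterates of~\eqref{eq:hb} on $\tilde f$ and on $f$ agree up to a factor $1+\eps$.

\begin{Th}\label{th:intro}
There is an absolute constant $C$ with the following property. Let $f$ be as in~\eqref{eq:problem}, let $T\ge1$ and $\eps,\delta\in(0,\frac12)$, and let $x_T$ be the $T$-th iterate of~\eqref{eq:hb} on $f$. If
\[
k\ge C\,T\eps^{-3}\log\frac{T}{\eps\delta},
\]
then there is a random $(T,\eps)$-extension $\tilde f$ of $f$ by $k$ variables such that the output $\hat x$ of any randomized first-order method making $T$ queries to $\tilde f$ satisfies
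\[
\Prob\Big(\|\hat x-\tilde x_\star\|^2\ge(1-\eps)\,\|x_T-\xs\|^2\Big)\ge1-\delta .
\]
\end{Th}

The competing method may know $f$ and the law of $\tilde f$, and its computations are unrestricted. There is no assumption on the eigenvalues of $H$ within $[\mu,L]$, on their multiplicities, or on $\xs$. The number $k$ depends neither on $d$, nor on $L/\mu$, nor on the accuracy that $x_T$ reaches. The difficulty also comes from $f$ itself: by~\eqref{eq:negligible}, the appended problem alone can be solved in $T$ steps to squared error $\eps\|x_T-\xs\|^2$.

\paragraph{Notations.} $\R_n[X]$ is the space of polynomials of degree at most $n$, $\adj M$ is the adjugate of a square matrix, and $\mathrm{Ch}_T$ is the Chebyshev polynomial of the first kind. For a polynomial $Q$ that is positive on $[\mu,L]$, we set $\|v\|_Q^2=\langle v,Q(H)v\rangle$, where $H$ is the Hessian of the problem to which $v$ belongs.

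\subsection{Preliminary material}

\paragraph{Randomized first-order methods.}
A method with $T$ queries draws a random seed, chooses points $v_1,\dots,v_T$, receives the \emph{answers} $(f(v_t),\nabla f(v_t))$, and outputs a point $\hat x$. Each $v_t$, and then $\hat x$, is an arbitrary Borel function of the seed and of the earlier answers. An algorithm for $Hx=b$ that is given $b$ and makes $T-1$ matrix-vector products is such a method, since $b=-\nabla f(0)$ and $Hv=\nabla f(v)-\nabla f(0)$.

\paragraph{Span methods and polynomials.}
After $T$ steps, a span method has error $-P(H)\xs$ for some $P\in\R_T[X]$ with $P(0)=1$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$, and let $z_1,\dots,z_d$ be the coordinates of $\xs$ in an orthonormal eigenbasis. The best error of a span method in the metric $Q$ is
\begin{equation}\label{eq:opt}
\opt_T(f)\triangleq\min_{P\in\R_T[X],\ P(0)=1}\int P^2\,\mathrm d\sigma,
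\qquad \sigma\triangleq\sum_{a=1}^dQ(\lambda_a)z_a^2\,\delta_{\lambda_a}.
\end{equation}
For every $Q$, it is attained by a Heavy-ball recursion~\cite[Theorem~2.1]{GTD}. The choices $Q=1$, $Q=X$ and $Q=X^2$ give~\eqref{eq:hb}, conjugate gradient and MinRes.

\paragraph{Contributions.}
Section~\ref{sec:main} proves Theorem~\ref{th:intro} for every $Q$. The proof shows that polynomials govern arbitrary algorithms too. We compare rotated problems that differ by the deletion of two copies of one eigenvalue $\tau$, and obtain exact linear relations between the expected errors on these problems. The relations come from a polynomial in $\tau$ of degree $2T$ that equals $1$ at the origin, and which plays the role of $P^2$ in~\eqref{eq:opt}. Section~\ref{sec:consequences} derives the worst-case consequence and shows that, for function values, $k$ must be at least of order $T$.

\subsection{Related works}\label{sec:related}

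For deterministic algorithms, the span assumption is classically removed by a resisting oracle, which chooses the rotation of the problem as the queries arrive~\cite{NY,Chou,Nem}. This argument does not apply to randomized algorithms.

For those, Simchowitz~\cite{Sim} proved an $\Omega(\sqrt\kappa)$ lower bound in high dimension, where $\kappa=L/\mu$. Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW} used Wishart matrices to obtain $\tilde\Omega(d)$ for $\kappa$ of order $d^2$. Chewi et al.~\cite{Chewi} simulate $T$ adaptive products by a block Krylov sequence, which has of the order of $T^2$ vectors. From this reduction, Derezi\'nski, Epperly and Meyer~\cite{DEM} derived that about $\frac14\sqrt\kappa\log(1/\theta)$ products are needed to reach relative residual $\theta$. This is half of the upper bound. Their dimension is a large polynomial in $\kappa$ and $1/\theta$, and they leave smaller dimensions open. Shamir~\cite{Shamir} obtained $\Omega(\sqrt\kappa\log(1/\theta))$ in dimension of order $T^2$, and his simulation lemma is used further in~\cite{Angle}. In very high dimension, such simulations make a statement like Theorem~\ref{th:intro} natural, because random probes are nearly orthogonal to everything relevant. To our knowledge, no earlier result gives it in nearly linear dimension, even for the worst case.

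Near instance optimality of the Lanczos method is studied in~\cite{Amsel,CP}, where the benchmark is again the best Krylov iterate. Chen et al.~\cite{CHLZ} observe numerically that conjugate gradient needs fewer products than its Nystr\"om-preconditioned version.

Our proof borrows several ideas. Hard instances that differ in their multiplicities appear in~\cite{Chewi,DEM}. Turning a query bound into a degree bound is the principle of the polynomial method~\cite{Beals}. We also use the completeness of the Wishart family, and an integration by parts against a smooth prior as in the van Trees inequality~\cite{GL}.

\section{Main theorem}\label{sec:main}

Fix a polynomial $Q$ that is positive on $[\mu,L]$, and set $\bar T=T+\deg Q$. Extensions are defined as before, with $\|\cdot\|_Q$ in place of $\|\cdot\|$ in~\eqref{eq:negligible}. They satisfy $\opt_t(f)\le\opt_t(\tilde f)\le(1+\eps)\opt_t(f)$ for $t\le T$. Theorem~\ref{th:intro} is the case $Q=1$ of the following statement.

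\begin{Th}[Main]\label{th:main}
There is an absolute constant $C$ with the following property. Let $f$ be as in~\eqref{eq:problem}, let $T\ge1$ and $\eps,\delta\in(0,\frac12)$, and let $k\ge C\,\bar T\eps^{-3}\log(\bar T/(\eps\delta))$. There is a random $(T,\eps)$-extension $\tilde f$ of $f$ by $k$ variables such that every randomized first-order method with $T$ queries satisfies
\[
\Prob\Big(\|\hat x-\tilde x_\star\|_Q^2\ge(1-\eps)\,\opt_T(f)\Big)\ge1-\delta .
\]
\end{Th}

The rest of this section is the proof. We write $\opt=\opt_T(f)$ and $N=d+k$. We may assume $\opt>0$, so that $\sigma$ has at least $T+1$ atoms. We prove the bound with $1-2\eps$ in place of $1-\eps$; applying it to $\eps/2$ gives the theorem.

\paragraph{Quadratics as least-squares problems.}
A \emph{datum} is a list $p=(\lambda_a,z_a)_{a\le N}$ of pairs, called coordinates. Each coordinate either has $\lambda_a\in[\mu,L]$ or equals $(0,0)$; in the second case we call it \emph{null}. For a matrix $U\in\R^{N\times N}$ with columns $u_a$, and a point $\hat x$, put
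\[
f_{p,U}(x)=\frac12\sum_a\lambda_a\big(\langle x,u_a\rangle-z_a\big)^2,\qquad
e_a=\langle\hat x,u_a\rangle-z_a,\qquad
r=\sum_{a:\,\lambda_a>0}Q(\lambda_a)\,e_a^2 .
\]
If $U$ is orthogonal and no coordinate is null, then $r$ is the squared error of $\hat x$ in the metric $Q$. Null coordinates serve only in the analysis, and the extension will have none. We write $\E_p$ and $\Prob_p$ when $U$ is Haar-distributed on the orthogonal group and $\hat x$ is the output of the method on $f_{p,U}$.

\paragraph{From Gaussian columns to polynomials.}
We begin with fixed queries and a Gaussian matrix $U$, for which everything can be computed. A \emph{test} consists of points $v_1,\dots,v_T,\hat x\in\R^N$, a matrix $\Sigma\succ0$, and a real linear form $\Phi$ in $r$ and in the answers of $f_{p,U}$ at $v_1,\dots,v_T$. We write $\E^\Sigma$ when the columns of $U$ are independent $\mathcal N(0,\Sigma)$ vectors.

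\begin{Lem}\label{lem:gauss}
For each test there are complex-valued functions $\zeta,s,\rho,V$ on $[\mu,L]$ such that, for every datum $p$ and every non-null coordinate $a$,
\[
\E^\Sigma\big[e^{\mathrm i\Phi}\big]=Z(p)\triangleq\prod_{b:\,\lambda_b>0}\zeta(\lambda_b)\,e^{-z_b^2s(\lambda_b)/2},
\qquad
\E^\Sigma\big[e^{\mathrm i\Phi}e_a^2\big]=Z(p)\big(V(\lambda_a)+z_a^2\rho(\lambda_a)^2\big).
\]
Moreover, $\zeta$ does not vanish, and with $D=\zeta^{-2}$:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $D$, $D\rho$ and $DV$ are polynomials of degree at most $2\bar T$;
\item $S\triangleq D(\rho^2+sV)$ is a polynomial of degree at most $2T$, and $S(0)=1$.
\end{enumerate}
\end{Lem}

\begin{proof}
In $\R^{N+1}$, set $\bar u_a=(u_a,z_a)$, $\bar v_t=(v_t,-1)$ and $w=(\hat x,-1)$. Then $e_a=\langle w,\bar u_a\rangle$ and
\[
f_{p,U}(v_t)=\frac12\sum_a\lambda_a\langle\bar v_t,\bar u_a\rangle^2,\qquad
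\nabla f_{p,U}(v_t)=\sum_a\lambda_a\langle\bar v_t,\bar u_a\rangle\,u_a .
\]
Every term of the $t$-th answer contains the factor $\langle\bar v_t,\bar u_a\rangle$. Hence $\Phi=\frac12\sum_a\lambda_a\bar u_a^\top Y\bar u_a+\frac\theta2r$ for some $\theta\in\R$ and some real matrix $Y=\sum_t(\bar v_ty_t^\top+y_t\bar v_t^\top)$. These do not depend on $p$, and $Y$ has rank at most $2T$. Define the complex symmetric matrix
\[
M(\lambda)=\diag(\Sigma^{-1},0)-\mathrm i\lambda Y-\mathrm i\theta Q(\lambda)ww^\top
=\begin{pmatrix}M_0&m\\ m^\top&m_1\end{pmatrix}.
\]
For real $\lambda$, the $N\times N$ block $M_0$ has real part $\Sigma^{-1}\succ0$, so it is invertible. Set
\[
D=\det\Sigma\,\det M_0,\quad s=m_1-m^\top M_0^{-1}m,\quad
g=(-M_0^{-1}m,\,1),\quad \rho=w^\top g,\quad V=\hat x^\top M_0^{-1}\hat x .
\]
The expectations factorize over the columns, and a null coordinate contributes the factor $1$. By completing the square, a non-null coordinate $(\lambda,z)$ contributes
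\[
\det(2\pi\Sigma)^{-1/2}\int_{\R^N}e^{-\bar u^\top M(\lambda)\bar u/2}\,\mathrm du=\zeta(\lambda)\,e^{-z^2s(\lambda)/2},
\]
where $\bar u=(u,z)$, $\zeta$ is the value at $z=0$, and $\zeta^2=1/D$. Inserting $\langle w,\bar u\rangle^2$ multiplies the integral by $V+z^2\rho^2$. This gives both formulas.

By multilinearity, every minor of $M(\lambda)$ has degree at most $\operatorname{rank}Y+\deg Q\le2\bar T$. Block inversion gives
\[
\det\Sigma\,\adj M=D\,\big(gg^\top+s\diag(M_0^{-1},0)\big).
\]
Thus $D\rho$ is the last entry of $\det\Sigma\,(\adj M)w$, while $DV=\det\Sigma\;\hat x^\top(\adj M_0)\hat x$. This proves (i).

The same formula gives $S=\det\Sigma\;w^\top(\adj M)w$. Now $w^\top(\adj M)w$ is the slope of the affine function $c\mapsto\det(M+cww^\top)$. It is therefore unchanged when a multiple of $ww^\top$ is added to $M$, and
\[
S(\lambda)=\det\Sigma\;w^\top\adj\big(\diag(\Sigma^{-1},0)-\mathrm i\lambda Y\big)\,w .
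\]
This polynomial has degree at most $2T$, and its value at $0$ is $w_{N+1}^2=1$.
\end{proof}

\paragraph{From Gaussian columns to adaptive methods.}
Any linear relation that holds for all tests also holds for all methods. We use the convention $e_0=1$.

\begin{Lem}\label{lem:transfer}
Let $\pi_0,\dots,\pi_N$ be finite signed measures on a bounded set of data, such that coordinate $a$ is non-null $|\pi_a|$-almost everywhere for each $a\ge1$. Suppose that every test satisfies
\[
\sum_{a=0}^N\int\E^\Sigma\big[e^{\mathrm i\Phi}e_a^2\big]\,\mathrm d\pi_a(p)=0 .
\]
Then, for every randomized method with $T$ queries and every $R\ge0$,
\[
\sum_{a=0}^N\int\E_p\big[1_{\{r\le R\}}\,e_a^2\big]\,\mathrm d\pi_a(p)=0 .
\]
\end{Lem}

\begin{proof}
Write $\mathcal L(\varphi)=\sum_a\int\E_p[\varphi\,e_a^2]\,\mathrm d\pi_a$. By dominated convergence, it suffices to show $\mathcal L(h(r))=0$ for continuous $h$ with compact support. The integrands $h(r)e_a^2$ are then uniformly bounded, since $e_a^2\le r/\min_{[\mu,L]}Q$ on non-null coordinates. By Fubini's theorem we may fix the seed.

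\emph{Fixed queries and output.} Fix $v_1,\dots,v_T,\hat x$ and $\Phi$, and let $\Psi(U)=\sum_a\int e^{\mathrm i\Phi}e_a^2\,\mathrm d\pi_a$. This function is continuous, has polynomial growth, and satisfies $\E^\Sigma\Psi=0$ for all $\Sigma\succ0$. The Gaussian law of $U$ is invariant under right multiplication by orthogonal matrices. Hence $U=W^{1/2}O$, where $W=UU^\top$ is Wishart and $O$ is an independent Haar matrix. With $\bar\Psi(W)=\E_O\Psi(W^{1/2}O)$, we obtain
\[
\int_{W\succ0}\bar\Psi(W)\,(\det W)^{-1/2}e^{-\tr(\Sigma^{-1}W)/2}\,\mathrm dW=0\qquad\text{for all }\Sigma\succ0 .
\]
By uniqueness of the Laplace transform, $\bar\Psi=0$ almost everywhere. By continuity, $\mathcal L(e^{\mathrm i\Phi})=\bar\Psi(I)=0$. As $\Phi$ is arbitrary, uniqueness of the Fourier transform gives $\mathcal L(\varphi)=0$ for every bounded Borel function $\varphi$ of $r$ and of the answers at $v_1,\dots,v_T$.

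\emph{Methods with finitely many moves.} Suppose that the queries and the output take finitely many values. The event that the method plays a given tuple $(v_1,\dots,v_T,\hat x)$ is determined by the answers at the fixed points $v_1,\dots,v_T$. Apply the first step to $h(r)$ times the indicator of this event, and sum over the tuples.

\emph{General methods.} Suppose first that the $T+1$ maps defining the method are bounded and continuous. Rounding their values to a grid gives a method with finitely many moves. As the mesh tends to zero, its queries and output converge for each $(p,U)$, by induction on $t$. Dominated convergence gives $\mathcal L(h(r))=0$.

For Borel maps, let $\bar\pi$ be the product of $\sum_a|\pi_a|$ and the Haar measure. Apply Lusin's theorem to each map, for the image of $\bar\pi$ under the answers that this map receives. We obtain bounded continuous maps that produce the same run outside a set of arbitrarily small $\bar\pi$-measure. Since the integrands are uniformly bounded, $\mathcal L(h(r))=0$ again.
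\end{proof}

\paragraph{From the instance to quadrature nodes.}
The next lemma selects the eigenvalues of the extension.

\begin{Lem}\label{lem:nodes}
There are $n\le45\bar T/\eps$ nodes $\tau_1,\dots,\tau_n\in[\mu,L]$, weights $\alpha_c,\gamma_c,\gamma_c^*\ge0$, and real functions $\ell_c$ on $[\mu,L]$ with $\sum_c|\ell_c|\le1+\eps/4$, such that
\begin{align}
\int P\,\mathrm d\sigma&=\opt\,P(0)+\sum_c\gamma^*_cP(\tau_c)&&\text{for }P\in\R_{2T}[X],\label{eq:radau}\\
\int P\,\mathrm d\sigma&=\sum_c\gamma_cP(\tau_c),\quad
\sum_{a\le d}Q(\lambda_a)P(\lambda_a)=\sum_c\alpha_cP(\tau_c)&&\text{for }P\in\R_{4\bar T}[X],\label{eq:cara}\\
P(\lambda)&=\sum_c\ell_c(\lambda)P(\tau_c)&&\text{for }P\in\R_{4\bar T}[X],\ \lambda\in[\mu,L].\label{eq:repro}
\end{align}
\end{Lem}

\begin{proof}
We choose nodes for each formula, take their union, and extend the weights by zero.

Formula~\eqref{eq:radau} is the Gauss--Radau rule. The minimizer $P_T$ in~\eqref{eq:opt} is orthogonal to $\R_{T-1}[X]$ for the measure $\lambda\,\mathrm d\sigma(\lambda)$. It therefore has $T$ simple roots in $[\mu,L]$. Division by $XP_T$ shows that the interpolatory quadrature on these roots and on $0$ is exact up to degree $2T$. Its weights are the integrals of the squared Lagrange polynomials. They are nonnegative, and the weight of $0$ is $\int P_T^2\,\mathrm d\sigma=\opt$.

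By Carath\'eodory's theorem for cones, each formula in~\eqref{eq:cara} holds with at most $4\bar T+1$ nodes taken from $\Sp H$.

For~\eqref{eq:repro}, write $\lambda=\frac{L+\mu}2+\frac{L-\mu}2\cos\phi$, and take the nodes $\phi=\pi i/n_0$ for $0\le i\le n_0=\lceil32\bar T/\eps\rceil$. Bernstein's inequality gives $|\mathrm dP/\mathrm d\phi|\le4\bar T\max_{[\mu,L]}|P|$, so
\[
\max_c|P(\tau_c)|\ge\Big(1-\frac{2\pi\bar T}{n_0}\Big)\max_{[\mu,L]}|P|\ge\frac{1}{1+\eps/4}\max_{[\mu,L]}|P| .
\]
The linear form $(P(\tau_c))_c\mapsto P(\lambda)$ thus has norm at most $1+\eps/4$ for the maximum norm. The Hahn--Banach theorem provides the $\ell_c(\lambda)$.
\end{proof}

\paragraph{The random extension.}
We set
\[
\eta=\frac{\eps^2}{60},\qquad \delta'=\frac{\eps\delta}2,\qquad
q=\Big\lceil\log\frac n{\delta'}\Big\rceil,\qquad
J=1+\Big\lceil\frac4\eta\log\frac{4n}{\eta\delta'}\Big\rceil,\qquad
\bar\omega_c=\frac{\eps(\gamma_c+\gamma_c^*)}{6\,Q(\tau_c)} .
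\]
Note that $J\ge240q/\eps^2$. Let $G\in\{-J-2,\dots,J+2\}^n$, $\beta\in[-1,1]^n$ and $j\in\{0,\dots,J\}$. The datum $p(G,\beta,j)$ consists of:
\begin{itemize}[noitemsep,topsep=2pt]
\item the $d$ coordinates $(\lambda_a,z_a)$ of $f$;
\item for each node, one \emph{marked} coordinate $(\tau_c,\sqrt{\omega_c})$, where $\omega_c=(2+\beta_c)\bar\omega_c$;
\item for each node, $4J+4+2G_c$ \emph{idle} coordinates $(\tau_c,0)$, hence at least $2J$ of them;
\item $2j$ null coordinates;
\item as many \emph{filler} coordinates $(\mu,0)$ as are needed to reach $N$.
\end{itemize}
This is possible once $k\ge n(6J+9)+2J$, which holds if $C$ is a large enough absolute constant.

We draw all the $G_c$ and $\beta_c$ independently. Each $G_c$ has law proportional to $e^{-\eta|i|/4}$ on the integers $|i|\le J$. Each $\beta_c$ has density $\chi(u)\propto(1-u^2)^q$ on $[-1,1]$. The extension is $\tilde f=f_{p(G,\beta,0),U}$ with $U$ Haar-distributed. It satisfies~\eqref{eq:negligible} in the metric $Q$: for $P\in\R_T[X]$, formulas~\eqref{eq:radau} and~\eqref{eq:cara} give
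\[
\sum_cQ(\tau_c)\,\omega_cP(\tau_c)^2\le\frac\eps2\sum_c(\gamma_c+\gamma_c^*)P(\tau_c)^2\le\eps\int P^2\,\mathrm d\sigma .
\]

\paragraph{From polynomials to two exact identities.}
Fix a method, and let $R=(1-2\eps)\opt$. We use the following nonnegative functions of $(G,\beta,j)$. First, $\Pi=\Prob_p(r\le R)$. Next, consider the quantity $\E_p[1_{\{r\le R\}}e_a^2]$. We call it $A_a$ for the coordinate $a\le d$ of $f$, and $B_c$ for the marked coordinate of node $c$. Its average over the idle coordinates of node $c$ is called $I_c$. By the definition of $r$,
\begin{equation}\label{eq:budget}
\sum_{a\le d}Q(\lambda_a)A_a+\sum_cQ(\tau_c)\,(B_c+2JI_c)\le R\,\Pi .
\end{equation}
Let $\one_c$ be the $c$-th unit vector of $\mathbb Z^n$. If $\bar\omega_c=0$, then $\gamma_c=\gamma_c^*=0$, and the terms below that carry these factors are omitted.

\begin{Lem}\label{lem:identities}
For $G\in\{-J,\dots,J\}^n$ and $0\le j<J$,
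\begin{equation}\label{eq:A}
\opt\cdot\E_\beta\,\Pi(G,\beta,j)=
\E_\beta\sum_c(\gamma_c-\gamma_c^*)
\Big[\frac{B_c-I_c}{\omega_c}+\frac{2\chi'(\beta_c)}{\bar\omega_c\,\chi(\beta_c)}\,I_c\Big](G-\one_c,\beta,j+1).
\end{equation}
Moreover, for every $\beta$,
\begin{equation}\label{eq:B}
\sum_c\Big[\gamma_c\frac{B_c-I_c}{\omega_c}+\alpha_cI_c-\sum_{a\le d}Q(\lambda_a)\ell_c(\lambda_a)A_a\Big](G-2\cdot\one_c,\beta,j+1)=0 .
\end{equation}
\end{Lem}

\begin{proof}
Both are relations of the form treated in Lemma~\ref{lem:transfer}. By Lemma~\ref{lem:gauss}, it suffices to check them for each test after the substitutions
\[
\Pi\to Z,\qquad A_a\to Z\,(V+z_a^2\rho^2)(\lambda_a),\qquad I_c\to Z\,V(\tau_c),\qquad
\frac{B_c-I_c}{\omega_c}\to Z\,\rho(\tau_c)^2 .
\]
The formulas of Lemma~\ref{lem:nodes} extend to complex polynomials by linearity.

The datum $p(G-\one_c,\beta,j+1)$ is obtained from $p(G,\beta,j)$ by turning two idle coordinates of node $c$ into null ones. Its value of $Z$ is therefore $Z_0D(\tau_c)$, where $Z_0=Z(p(G,\beta,j))$. Since $\chi(\pm1)=0$, an integration by parts gives
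\[
\E_\beta\Big[\frac{\chi'(\beta_c)}{\chi(\beta_c)}Z_0\Big]=-\E_\beta\Big[\frac{\partial Z_0}{\partial\beta_c}\Big]=\frac{\bar\omega_c\,s(\tau_c)}2\,\E_\beta Z_0 .
\]
The right-hand side of~\eqref{eq:A} thus becomes $\E_\beta Z_0\cdot\sum_c(\gamma_c-\gamma_c^*)S(\tau_c)$. As $\deg S\le2T$, formulas~\eqref{eq:radau} and~\eqref{eq:cara} show that the sum equals $\opt\,S(0)=\opt$. This proves~\eqref{eq:A}.

The data in~\eqref{eq:B} all have the same number of fillers. Their values of $Z$ are $Z_1D(\tau_c)^2$, with $Z_1$ independent of $c$. The polynomials $D^2$, $D^2\rho^2$ and $D^2V$ have degree at most $4\bar T$. By~\eqref{eq:cara}, the first two terms of~\eqref{eq:B} sum to
\[
Z_1\sum_{a\le d}Q(\lambda_a)D(\lambda_a)^2\,(z_a^2\rho^2+V)(\lambda_a).
\]
By~\eqref{eq:repro} applied to $D^2$, the subtracted term sums to the same quantity.
\end{proof}

Identity~\eqref{eq:A} forces an error on the marked coordinates. Identity~\eqref{eq:B} transfers this error to the coordinates of $f$. The terms with $I_c$ will be small because idle coordinates are numerous.

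\paragraph{From shifted problems to a single distribution.}
In both identities, each node is evaluated on its own datum. Averaging over $G$ almost removes these shifts. Fix $\beta$ and $j<J$. For a family $F=(F_c)_c$ of functions of the datum, put
\[
\langle F\rangle_i=\E_G\sum_cF_c(G-i\cdot\one_c,\beta,j+1),\qquad
\bar\Pi(\beta)=\E_G\,\Pi(G,\beta,j+1)+\delta' .
\]
We claim that if $F_c\ge0$ and $\sum_cF_c\le b\,\Pi$ on every datum, for a constant $b$, then
\begin{equation}\label{eq:shift}
|\langle F\rangle_i-\langle F\rangle_0|\le\eta\,b\,\bar\Pi
\quad\text{and}\quad
\langle F\rangle_i\le(1+\eta)\,b\,\bar\Pi\qquad(i=1,2).
\end{equation}
Let $\nu$ be the law of $G$. The difference $\langle F\rangle_i-\langle F\rangle_0$ equals $\sum_{G,c}(\nu(G+i\cdot\one_c)-\nu(G))F_c(G,\beta,j+1)$. When both points are in the support of $\nu$, the coefficient is at most $(e^{\eta/2}-1)\nu(G)\le\eta\,\nu(G)$ in absolute value. These terms contribute at most $\eta\,b\,\E_G\Pi$. For each $c$, the remaining coefficients have total absolute value at most $\Prob(|G_c|\ge J-1)\le4e^{-\eta(J-1)/4}\le\eta\delta'/n$, and $F_c\le b$. This proves the first inequality in~\eqref{eq:shift}, and the second follows.

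\paragraph{From the identities to the probability bound.}
Consider the three families
\[
F^A_c=\sum_{a\le d}Q(\lambda_a)|\ell_c(\lambda_a)|A_a,\qquad
F^B_c=\frac{\gamma_c}{\omega_c}B_c,\qquad
F^I_c=\frac6\eps\,Q(\tau_c)I_c .
\]
Recall that $\omega_c\ge\bar\omega_c$ and $(\gamma_c+\gamma_c^*)/\bar\omega_c=6Q(\tau_c)/\eps$. By~\eqref{eq:budget}, we may apply~\eqref{eq:shift} to these families with $b=(1+\eps/4)R$, $b=6R/\eps$ and $b=3R/(\eps J)$, respectively.

Let $\Pi_j=\E_{G,\beta}\,\Pi(G,\beta,j)$ and $\Xi=\max_c|\chi'(\beta_c)/\chi(\beta_c)|$. Average~\eqref{eq:A} and~\eqref{eq:B} over $G$, and discard the terms of favorable sign. This gives
\[
\opt\,\Pi_j\le\E_\beta\Big[\langle F^B\rangle_1+(1+2\Xi)\langle F^I\rangle_1\Big],
\qquad
\langle F^B\rangle_2\le\langle F^A\rangle_2+\langle F^I\rangle_2 .
\]
By~\eqref{eq:shift}, $\langle F^B\rangle_1\le\langle F^B\rangle_2+12\eta R\bar\Pi/\eps$. Bounding the other averages by~\eqref{eq:shift} as well, we obtain
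\begin{equation}\label{eq:almost}
\opt\,\Pi_j\le R\;\E_\beta\Big[\bar\Pi\,\Big((1+\eta)\big(1+\tfrac\eps4\big)+\frac{12\eta}\eps+\frac{6(1+\eta)(1+\Xi)}{\eps J}\Big)\Big].
\end{equation}

It remains to control $\Xi$. We have $|\chi'(u)/\chi(u)|=2q|u|/(1-u^2)$ and $\int_0^1(1-u^2)^q\,\mathrm du\ge\int_0^1u^q\,\mathrm du$. Hence $\E\,\Xi^q\le n(2q)^q$, and
\[
\E\big[\Xi\,1_{\{\Xi>6q\}}\big]\le6q\,n\,3^{-q}\le6q\delta' .
\]
Since $\delta'\le\bar\Pi\le2$, it follows that $\E_\beta[\Xi\bar\Pi]\le6q\,\E_\beta\bar\Pi+12q\delta'\le18q\,\E_\beta\bar\Pi$. With $\eta=\eps^2/60$ and $J\ge240q/\eps^2$, inequality~\eqref{eq:almost} becomes
\[
\opt\,\Pi_j\le R\Big(1+\frac\eps4+\frac\eps{48}+\frac\eps5+\frac\eps2\Big)\E_\beta\bar\Pi\le(1+\eps)R\,(\Pi_{j+1}+\delta').
\]
As $R=(1-2\eps)\opt$, we get $\Pi_j\le(1-\eps)\Pi_{j+1}+\delta'$ for all $j<J$. Finally $\Pi_J\le1$, so
\[
\Pi_0\le(1-\eps)^J+\delta'/\eps\le\delta .
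\]
For $j=0$ there is no null coordinate, and $\Pi_0$ is the probability that $\|\hat x-\tilde x_\star\|_Q^2\le(1-2\eps)\opt$. This proves Theorem~\ref{th:main}.\hfill$\blacksquare$

\section{Worst-case optimality and size of the extension}\label{sec:consequences}

Both results of this section start from the same instances. Take distinct eigenvalues $\lambda_1,\dots,\lambda_{T+1}$, and let $l_a=\prod_{b\ne a}\lambda_b/(\lambda_b-\lambda_a)$. Then $P(0)=\sum_al_aP(\lambda_a)$ for $P\in\R_T[X]$. Choose $\xs$ with $Q(\lambda_a)z_a^2=|l_a|$, and set $\Lambda=\sum_a|l_a|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lagrange}
\|\xs\|_Q^2=\Lambda,\qquad\opt_T(f)\ge1/\Lambda .
\end{equation}

\paragraph{The worst case.}
The Chebyshev method divides the error by at least $\mathrm{Ch}_T(\frac{L+\mu}{L-\mu})$ in every metric $Q$. In nearly linear dimension, randomized methods cannot improve on this guarantee by more than a factor $1-\eps$.

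\begin{Cor}\label{cor:cheb}
Let $0<\mu<L$, $T\ge1$, $\eps,\delta\in(0,\frac12)$ and $N\ge T+1+C\,\bar T\eps^{-3}\log(\bar T/(\eps\delta))$. There is a random quadratic on $\R^N$, with spectrum in $[\mu,L]$ and optimal value $0$, on which every randomized first-order method with $T$ queries satisfies, with probability at least $1-\delta$,
\[
\|\hat x-\tilde x_\star\|_Q\ \ge\ \frac{1-\eps}{\mathrm{Ch}_T\big(\frac{L+\mu}{L-\mu}\big)}\;\|x_0-\tilde x_\star\|_Q .
\]
\end{Cor}

\begin{proof}
Let the $\lambda_a$ be the points of $[\mu,L]$ at which $\mathrm{Ch}_T(\frac{L+\mu-2\lambda}{L-\mu})=\pm1$. These values alternate in sign, as do the $l_a$, so $\Lambda=\mathrm{Ch}_T(\frac{L+\mu}{L-\mu})$. Apply Theorem~\ref{th:main}. The extension has $\|\tilde x_\star\|_Q^2\le(1+\eps)\Lambda$. By~\eqref{eq:lagrange}, with probability at least $1-\delta$ the squared relative error is at least $\frac{1-\eps}{1+\eps}\Lambda^{-2}\ge(1-\eps)^2\Lambda^{-2}$.
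\end{proof}

In particular, in such dimensions, reaching relative residual $\theta$ with constant probability takes $(\frac12-o(1))\sqrt\kappa\log(1/\theta)$ queries as $\kappa\to\infty$ and $\theta\to0$. This matches the upper bound and doubles the constant of~\cite[Theorem~1.3]{DEM}.

\paragraph{The number of appended variables.}
For function values, and for $\eps\le1/3$, the next proposition shows that the conclusion of Theorem~\ref{th:main} can fail when $k\le(T-7)/12$. The dependence of $k$ on $T$ is thus optimal up to the logarithm. The case $k=0$ shows that some perturbation of the instance is unavoidable. The method used is ordinary randomized subspace iteration.

\begin{Prop}\label{prop:sharp}
Let $Q=X$, $T=4m-1$ with $m\ge2$, $0\le k\le(T-7)/12$, and $\eps,\delta\in(0,\frac12)$. There are a strongly convex quadratic $f$ on $\R^{T+1}$ and a randomized method with $T$ queries such that, on every $(T,\eps)$-extension of $f$ by $k$ variables,
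\[
\Prob\Big(\|\hat x-\tilde x_\star\|_Q^2<2\eps\,\opt_T(f)\Big)\ge1-\delta .
\]
\end{Prop}

\begin{proof}
Use~\eqref{eq:lagrange} with $m$ small eigenvalues $\xi^3\vartheta^j$ ($1\le j\le m$) and $3m$ large eigenvalues $1+i\xi$ ($1\le i\le3m$), where $\vartheta>1$. Let $\xi\to0$. For the large eigenvalues, $l_a=O(\xi^{3m}/\xi^{3m-1})=O(\xi)$. For the small ones, $l_j\to\prod_{i\le m,\,i\ne j}\vartheta^i/(\vartheta^i-\vartheta^j)$. As $\vartheta\to\infty$, this limit tends to $1$ for $j=1$ and to $0$ otherwise. We fix $\vartheta$ such that $\Lambda\le1.1$ for all small $\xi$.

Let $\tilde H$ be the Hessian of the extension. The method draws a standard Gaussian matrix $\Gamma$ with $m+k$ columns, and minimizes $\tilde f$ over the range of $(I-\tilde H)^2\Gamma$. This requires $\nabla\tilde f(0)$ and three products per column, that is $1+3(m+k)\le T$ queries.

Work in an eigenbasis adapted to the extension, in which $\Gamma$ is still standard Gaussian. Let $\Gamma_1$ be its square block on the small and appended coordinates, and let $\Gamma_2$ be its block on the large ones. Let $z_{\rm s}$ be the part of $\xs$ on the small coordinates, so that $\|z_{\rm s}\|=O(\xi^{-3/2})$. Consider the feasible point
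\[
x=(I-\tilde H)^2\,\Gamma\,\Gamma_1^{-1}(z_{\rm s},0).
\]
Its small coordinates are $(1+O(\xi^3))z_j$, and its appended coordinates are zero. Its large part has norm $O(\xi^{1/2})\|\Gamma_2\Gamma_1^{-1}\|$, and the large part of $\xs$ has norm $O(\xi^{1/2})$. Since $\|y_\star\|_Q^2\le\eps\Lambda$, we obtain
\[
\|\hat x-\tilde x_\star\|_Q^2\le\|x-\tilde x_\star\|_Q^2\le\eps\Lambda+O(\xi)\big(1+\|\Gamma_2\Gamma_1^{-1}\|^2\big).
\]
Neither the implied constant nor the law of $\Gamma_2\Gamma_1^{-1}$ depends on $\xi$ or on the extension. For small $\xi$, the right-hand side is therefore at most $1.5\,\eps<2\eps/\Lambda\le2\eps\,\opt_T(f)$ with probability at least $1-\delta$.
\end{proof}

\section{Concluding remarks and discussion}

The Heavy-ball method with Polyak step-sizes uses only $f_\star$, keeps a few vectors in memory, and makes one query per iteration. Theorem~\ref{th:intro} shows that, in exact arithmetic, no randomized algorithm can have a noticeably better guarantee on any strongly convex quadratic, provided that this guarantee is invariant under rotations and survives the addition of $O_{\eps,\delta}(T\log T)$ nearly inactive variables. The theorem counts queries only. Block methods and preconditioners may still be preferable for parallelism or numerical stability.

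Three questions remain open. First, we do not know whether the factor $\log T$ is needed, and we have not optimized the power of $\eps$. Second, our appended variables are slightly active, because the integration by parts in Lemma~\ref{lem:identities} needs random weights. We do not know whether the theorem holds with $y_\star=0$ and $k$ nearly linear in $T$. Third, the appended eigenvalues lie in $[\mu,L]$ but need not belong to $\Sp H$, so the theorem does not cover competitors that rely on an exact gap in the spectrum.

\end{document}
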